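# On the dependence of the efficiency of selection criteria on the design in spline regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the design affects the loss of efficiency of $C_p$, relative to generalized maximum likelihood (GML), in choosing the smoothing parameter of a cubic spline. The Gaussian Bayesian model behind GML is assumed, with known error variance. For equally spaced points, and for the quantiles of a density, the loss is known to be a factor of 10/3. It is shown that (a) 10/3 is the asymptotic minimax value over all designs of $n$ distinct real points, the worst case being taken over smoothing parameters whose information lies between $K_n$ and $n/K_n$, where $K_n\to\infty$ more slowly than any power of $n$; (b) for the quantiles of a continuous distribution on $[0,1]$ and a fixed smoothing parameter, the possible finite limits of the loss are exactly the numbers in $[10/3,\infty)$, and for the Cantor distribution there is no limit; (c) at one fixed smoothing parameter, designs in $[0,1]$ can reduce the loss to $1+\varepsilon$, but for small $\varepsilon$ the largest asymptotic share of the Fisher information that they can retain is $\varepsilon^{\Theta(1/\varepsilon)}$.

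*Mathematics Subject Classification:* Primary 62G08; Secondary 62G20, 62K05

*Key words or phrases:* Smoothing splines – $C_p$ – Generalized maximum likelihood – Eigenvalue – Minimax design – Singular measure

## 1. Introduction

Consider observations
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
taken at design points $x_1<\dots<x_n$, with independent $N(0,\sigma^2)$ errors and $\sigma^2$ known. The cubic smoothing spline is the function $u$ that minimizes $\sum_i(y_i-u(x_i))^2+\lambda\|u''\|^2$, where $\|\cdot\|$ is the $L^2$ norm. Its vector of fitted values is $(I+\lambda\Omega)^{-1}\mathbf y$, where
$$\mathbf f'\Omega\mathbf f=\min\{\|u''\|^2: u(x_i)=f_i \text{ for all } i\}. \tag{1.1}$$
Let $0=k_1=k_2<k_3\le\dots\le k_n$ be the eigenvalues of $\Omega$, and put
$$a_{\lambda i}=\frac1{1+\lambda k_i},\qquad b_{\lambda i}=1-a_{\lambda i},\qquad S_j(\lambda)=\sum_{i=3}^n a_{\lambda i}^2b_{\lambda i}^j .$$

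Two standard ways of choosing $\lambda$ are $C_p$ (Mallows, 1973) and GML (Wahba, 1985). Under the Bayesian model in which GML is maximum likelihood, the Fisher information for $\log\lambda$ is $S_0/2$. We call $S_0$ the *information*. The ratio of the asymptotic variance of the $C_p$ choice to that of the GML choice is
$$R_n(\lambda)=\frac{S_0(\lambda)S_2(\lambda)}{S_1(\lambda)^2}\ \ge 1. \tag{1.2}$$

Stein (1990) conjectured that this ratio tends to 10/3 for equally spaced points. Kou (2003) proved the conjecture, obtained the same limit for the quantiles of a density, and concluded that the placement of the points does not affect the ratio. Further comparisons of the two criteria are given by Efron (2001), Kou and Efron (2002), Kou (2004) and Krivobokova (2013). In a different model, Bachoc (2014) studies how perturbing a regular grid changes the variances of maximum likelihood and cross validation for a stationary process on a growing domain.

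The known derivations of 10/3 use designs for which $k_i$ is asymptotically proportional to $i^4$. A statistician who chooses the design is not confined to these, so it is natural to ask: **can the design reduce the loss of efficiency of $C_p$ below 10/3?** We obtain the following answers.

- It cannot do so uniformly in $\lambda$. For every set of $n$ distinct real points and $2\le K\le n^{1/4}$, some $\lambda$ with $K\le S_0\le n/K$ has $R_n\ge 10/3-C\log K/\log n$. Together with Kou's result, this identifies Stein's constant as a minimax value and equal spacing as an asymptotically minimax design (Theorem 4.2).

- It cannot do so in the limit if the points are the quantiles of a fixed continuous distribution on $[0,1]$ and $\lambda$ is fixed. If the support has upper box dimension $d$, then $\limsup R_n\ge 4/3+2/d$. We characterize the distributions for which a finite limit exists, and show that every limit in $[10/3,\infty)$ occurs (Theorem 5.2 and Corollary 5.3).

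- It can do so at one prescribed $\lambda$, where $C_p$ can even be made fully efficient. For designs in $[0,1]$ and small $\varepsilon$, however, a ratio of $1+\varepsilon$ costs a factor $\exp\{\Theta(\varepsilon^{-1}\log\varepsilon^{-1})\}$ in information (Theorem 6.1).

Section 2 gives eigenvalue inequalities that need no regularity of the design. Section 3 reviews the criteria and justifies the use of (1.2) for arbitrary designs. Sections 4, 5 and 6 treat the three results in turn, and Section 7 contains some discussion. The longer proofs are in the appendix. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Bounds on the eigenvalues for arbitrary designs

Let $\nu$ be a finite measure whose support is compact and has at least two points, and define
$$Q_\nu(u)=\min_{\ell\text{ linear}}\int(u-\ell)^2\,d\nu .$$
This is a compact nonnegative quadratic form on the space of functions modulo linear functions, normed by $\|u''\|$. Write its nonzero eigenvalues as $1/k_3(\nu)\ge1/k_4(\nu)\ge\cdots$, and let
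$$N_\nu(k)=\#\{i\ge3:k_i(\nu)\le k\}.$$
For $\nu=\sum_i\delta_{x_i}$ we have $Q_\nu(u)=|P\mathbf u|^2$, where $\mathbf u=(u(x_i))$ and $P$ is the orthogonal projection onto the range of $\Omega$. By (1.1), $k_i(\nu)=k_i$ in this case.

We begin with a partition bound of a kind that goes back to Birman and Solomyak (1967).

**Lemma 2.1.** *Suppose $\nu$ is a sum of $M$ measures carried by intervals with disjoint interiors, single points being allowed. If each has $(\text{mass})\times(\text{length})^3\le 1/k$, then $N_\nu(k)\le 2M$.*

*Proof.* If $u$ and $u'$ vanish at the left end of an interval $J$ of length $h$, then $u^2\le\frac13h^3\int_Ju''^2$ on $J$. Imposing these conditions on all $M$ intervals gives a subspace of codimension at most $2M$ on which $Q_\nu(u)\le\|u''\|^2/(3k)$. □

**Corollary 2.2.** *For every design in $[0,1]$, $k_{j+2}\ge cj^4/n$ for $1\le j\le n-2$. Consequently $S_0(\lambda)\le C(n/\lambda)^{1/4}$.*

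*Proof.* For $1\le m\le n$, cut $[0,1]$ into $m$ equal intervals, and split the points in each into runs of at most $\lceil n/m\rceil$ consecutive points. At most $2m$ runs are needed, so $N_\nu(m^4/(2n))\le4m$. This covers $j\ge5$. For $j\le4$ use $k_3\ge3/n$, which follows from the inequality in the proof of Lemma 2.1. Comparison with an integral gives the bound on $S_0$. □

The next result says that no design has a spectrum much less spread out than the sequence $i^4$. It assumes nothing about the range or the spacings of the points.

**Theorem 2.3.** *For any $n$ distinct real points and $1\le j\le m\le n-2$,*
$$\frac{k_{m+2}}{k_{j+2}}\ \ge\ c\Big(\frac mj\Big)^4\Big(\frac mn\Big)^5 .$$

*Proof.* See the appendix.

The last inequality limits the clustering of eigenvalues. Many of them can lie near one value only if others are very small.

**Theorem 2.4.** *For every design in $[0,1]$ and every complex $\omega$ with $\operatorname{Im}\omega>0$,*
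$$\sum_{i=3}^n\log\Big|1-\frac{\omega}{k_i}\Big|\ \ge\ -4\log(1+n|\omega|)-2\log\frac{|\omega|}{\operatorname{Im}\omega}.$$

*Proof.* See the appendix.

*Remark 1.* Theorem 2.4 is a finite analogue of the nonnegativity of the Lyapunov exponent in the formula of Thouless (1972). The idea of using such positivity to limit the concentration of a spectrum is due to Craig and Simon (1983).

## 3. Selecting the smoothing parameter

### 3.1. The criteria and the Bayesian model

Let $z_i$ be the coordinates of $\mathbf y/\sigma$ in an orthonormal eigenbasis of $\Omega$. As in Efron (2001) and Kou (2003), the two choices are
$$\hat\lambda^{GML}=\arg\min_\lambda\sum_{i\ge3}(b_{\lambda i}z_i^2-\log b_{\lambda i}),\qquad \hat\lambda^{C_p}=\arg\min_\lambda\sum_{i\ge3}(b_{\lambda i}^2z_i^2-2b_{\lambda i}).$$
We take any measurable global minimizers over $[0,\infty]$. The Gaussian prior under which the spline with parameter $\lambda$ is the posterior mean gives the marginal model
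$$z_i\overset{\text{ind.}}\sim N(0,1/b_{\lambda i}),\qquad i\ge3. \tag{3.1}$$
Probability under (3.1) is denoted by $P_\lambda$.

### 3.2. Limit distributions for arbitrary designs

For regular designs, normal limits are given in Theorem 4.1 of Kou (2003). We need a version that uses no eigenvalue asymptotics and includes the consistency of the global minimizers.

**Theorem 3.1.** *Assume (3.1), with the design and $\lambda$ depending on $n$ in any way.*

*(i) If $S_0\to\infty$, then $(S_0/2)^{1/2}(\hat\lambda^{GML}/\lambda-1)\Longrightarrow N(0,1)$.*

*(ii) If $S_2\to\infty$, then $(S_0/(2R_n))^{1/2}(\hat\lambda^{C_p}/\lambda-1)\Longrightarrow N(0,1)$.*

*(iii) If $S_0\to\infty$ and $R_n\to\infty$, then $S_0^{1/2}|\hat\lambda^{C_p}/\lambda-1|\to\infty$ in probability.*

*Proof.* See the appendix.

Since $S_2\le S_0$, the ratio $R_n$ is the ratio of the asymptotic variances whenever $S_2\to\infty$. By (iii), a diverging ratio means an infinite loss of efficiency as soon as $S_0\to\infty$.

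## 4. Minimax efficiency over all designs

The analysis rests on the fact that the information, as a function of $\lambda$, determines the efficiency ratio.

**Proposition 4.1.** *For every design,*
$$R_n=\frac23\,\frac{S_0S_0''}{(S_0')^2}, \tag{4.1}$$
*where primes denote derivatives in $\lambda$. For $\rho\ge1$, the bound $R_n\le\rho$ holds on an interval if and only if $S_0^{-(3\rho/2-1)}$ is convex there.*

*Proof.* Termwise differentiation gives $S_0'=-2S_1/\lambda$ and $S_0''=6S_2/\lambda^2$, which proves (4.1). With $D=3\rho/2-1$, it follows that
$$(S_0^{-D})''=\tfrac32D\,S_0^{-D-2}(S_0')^2(\rho-R_n).\qquad\square$$

The function $S_0$ decreases continuously from $n-2$ to $0$. We compare designs on the range
$$\Lambda_K=\{\lambda:K\le S_0(\lambda)\le n/K\}.$$
For large $K$ this omits the values of $\lambda$ that cannot be estimated accurately, and those for which $S_0$ is of order $n$.

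**Theorem 4.2.** *(i) For every design of $n$ distinct real points and $2\le K\le n^{1/4}$,*
$$\max_{\lambda\in\Lambda_K}R_n(\lambda)\ \ge\ \frac{10}3-C\,\frac{\log K}{\log n}.$$

*(ii) If $K_n\to\infty$ and $\log K_n=o(\log n)$, then*
$$\lim_{n\to\infty}\ \inf_{x_1<\dots<x_n}\ \max_{\lambda\in\Lambda_{K_n}}R_n(\lambda)=\frac{10}3,$$
*and equally spaced designs attain this limit.*

*Proof.* (i) By enlarging $C$ we may assume $n\ge256$. Let $\rho$ be the maximum, $D=3\rho/2-1\ge1/2$ and $F=S_0^{-D}$. Define $\lambda_1<\lambda_2<\lambda_3$ by
$$S_0(\lambda_1)=n/K,\qquad S_0(\lambda_2)=n/(2K),\qquad S_0(\lambda_3)=K.$$
By Proposition 4.1, $F$ is convex on $[\lambda_1,\lambda_3]$. Also $F(\lambda_1)=2^{-D}F(\lambda_2)\le\frac34F(\lambda_2)$. Therefore
$$F(\lambda_3)\ge\frac{\lambda_3-\lambda_1}{\lambda_2-\lambda_1}\{F(\lambda_2)-F(\lambda_1)\}\ge\frac{\lambda_3}{4\lambda_2}F(\lambda_2),$$
which gives
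$$\lambda_3/\lambda_2\le4n^D. \tag{4.2}$$

At $\lambda_2$, the terms of $S_0$ smaller than $1/(4K)$ sum to at most $n/(4K)$. Hence at least $m=\lceil n/(4K)\rceil$ terms are not smaller than $1/(4K)$, and so $\lambda_2k_{m+2}\le2K^{1/2}$. With $j=\lceil4K\rceil\le m$ we have $S_0(1/k_{j+2})\ge j/4\ge K$, so $\lambda_3k_{j+2}\ge1$. Theorem 2.3 now yields
$$\frac{\lambda_3}{\lambda_2}\ge\frac{k_{m+2}}{2K^{1/2}k_{j+2}}\ge\frac{cn^4}{K^{14}}.$$
Comparison with (4.2) gives $D\ge4-C\log K/\log n$. Since $\rho=\frac23(D+1)$, (i) follows.

(ii) For $x_i=i/n$, Proposition 2.1 and Theorem 2.3 of Kou (2003) show that $k_n\le48n^3$ and that
$$S_j\sim\frac1{4\pi}B\big(\tfrac74,j+\tfrac14\big)\Big(\frac n\lambda\Big)^{1/4}\quad\text{if } n/\lambda\to\infty \text{ and } n^3\lambda\to\infty, \tag{4.3}$$
where $B$ is the beta function. Take any $\lambda_n\in\Lambda_{K_n}$. Since $S_0\to\infty$, Corollary 2.2 gives $n/\lambda_n\to\infty$. Since $S_0=o(n)$, the bound on $k_n$ gives $n^3\lambda_n\to\infty$. By (4.3), $R_n(\lambda_n)\to10/3$. Together with (i), this proves (ii). □

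The theorem carries over to the actual errors of the estimate.

**Corollary 4.3.** *Let $K_n$ be as in Theorem 4.2(ii). For every sequence of designs and every $t>0$,*
$$\limsup_{n\to\infty}\ \inf_{\lambda\in\Lambda_{K_n}}P_\lambda\Big\{(S_0/2)^{1/2}\big|\hat\lambda^{C_p}/\lambda-1\big|\le t\Big\}\le P\{|N(0,\tfrac{10}3)|\le t\},$$
*with equality for equal spacing. The corresponding probability for GML tends to $P\{|N(0,1)|\le t\}$ uniformly on $\Lambda_{K_n}$.*

*Proof.* Use the notation of the last proof. Passing to a subsequence, we may assume that $\rho$ tends to infinity or stays bounded. In the first case apply Theorem 3.1(iii) at a maximizing $\lambda$.

In the second case, convexity gives $\lambda F'(\lambda)\ge F(\lambda)-F(\lambda_1)\ge F(\lambda)/4$ on $[\lambda_2,\lambda_3]$. This says that $S_1\ge S_0/(8D)$, so $S_2\ge S_1^2/S_0\to\infty$ uniformly on that interval. The interval contains $\Lambda_{2K_n}$, and hence a point with $R_n\ge10/3-o(1)$. Apply Theorem 3.1(ii) at that point.

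The remaining statements follow from (4.3) and Theorem 3.1(i), (ii). □

## 5. General sampling distributions

Let $\mu$ be any probability measure on $[0,1]$ with a continuous distribution function $G$, and take
$$x_i=G^{-1}\Big(\frac{2i-1}{2n}\Big), \tag{5.1}$$
where $G^{-1}$ is the quantile function. This is the scheme of Kou (2003, Section 5) without the assumption of a density. Throughout this section $\lambda$ is fixed.

The approximation of Speckman (1985) used by Kou requires a density. We replace it by the following bound.

**Proposition 5.1.** *Under (5.1), with $1/k_i=0$ for $i>n$,*
$$\sum_{i\ge3}\Big|\frac1{k_i}-\frac n{k_i(\mu)}\Big|\le C_\mu,$$
*where $C_\mu$ does not depend on $n$.*

*Proof.* See the appendix.

Recall that $N_\mu$ is regularly varying with index $\alpha$ if $N_\mu(tk)/N_\mu(k)\to t^\alpha$ as $k\to\infty$, for every $t>0$.

**Theorem 5.2.** *Assume (5.1), and let $d\le1$ be the upper box dimension of the support of $\mu$.*

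*(i) With $2/0=\infty$,*
$$\limsup_{n\to\infty}R_n(\lambda)\ge\frac43+\frac2d\ge\frac{10}3 .$$

*(ii) $R_n(\lambda)$ has a finite limit if and only if $N_\mu$ is regularly varying with an index $\alpha>0$. In that case $S_2\to\infty$ and*
$$\lim_{n\to\infty}R_n(\lambda)=\frac23\Big(1+\frac1\alpha\Big).$$

*Proof.* See the appendix.

The function $N_\mu$ counts eigenvalues of the equation $u''''=ku\mu$. A change of boundary conditions alters it by a bounded amount, so the following published results apply to it.

- If the absolutely continuous part of $\mu$ has density $p$, then $k^{-1/4}N_\mu(k)\to\pi^{-1}\int p^{1/4}$ (Birman and Solomyak, 1970).
- Let $\mu$ be self-similar with two disjoint pieces, of weights $w_1,w_2$ and contraction ratios $r_1,r_2$, and put $\theta_l=w_lr_l^3$. If $\log\theta_1/\log\theta_2$ is irrational, then $k^{-\alpha}N_\mu(k)$ has a finite positive limit, where $\theta_1^\alpha+\theta_2^\alpha=1$ (Nazarov, 2004).
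- For the middle-third Cantor distribution, $N_\mu(k)=k^\alpha\{g(\log k)+o(1)\}$ with $\alpha=\log2/\log54$. Here $g$ is periodic and bounded away from $0$ and $\infty$ (Nazarov, 2004), and it is not constant (Vladimirov, 2016).

**Corollary 5.3.** *Under (5.1) the following hold.*

*(i) If $\mu$ has a nonzero absolutely continuous part, then $R_n\to10/3$.*

*(ii) As $\mu$ varies, the set of finite limits of $R_n$ is exactly $[10/3,\infty)$.*

*(iii) For the Cantor distribution, $R_n$ is bounded and has no limit.*

*Proof.* Part (i) is the case $\alpha=1/4$.

For (ii), given $0<\alpha<1/4$, choose $\theta_1,\theta_2\in(0,1)$ with $\theta_1^\alpha+\theta_2^\alpha=1$ and an irrational ratio of logarithms. Then $v=\theta_1^{1/4}+\theta_2^{1/4}<1$. The weights $w_l=\theta_l^{1/4}/v$ and ratios $r_l=\theta_l^{1/4}v^{1/3}$ satisfy $w_lr_l^3=\theta_l$ and $r_1+r_2<1$. Thus every index in $(0,1/4)$ occurs. Limits below 10/3 are excluded by Theorem 5.2(i).

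In (iii), $N_\mu$ is not regularly varying, so there is no finite limit. Since $N_\mu(k)\asymp k^\alpha$, for a large fixed $t$ there are of order $n^\alpha$ eigenvalues $k_i(\mu)$ in $[n,tn]$. By Proposition 5.1, $S_0,S_1,S_2$ are then all of order $n^\alpha$, so $R_n$ is bounded. □

*Remark 2.* The constant 1.543 for the extended exponential criterion also depends on the design. In the setting of Theorem 5.2(ii), formula (A.6) below shows that the expression (4.7) of Kou (2003) becomes
$$B(2-\alpha,\alpha)\,B(2-\alpha,\alpha+\tfrac23)\big/B(2-\alpha,\alpha+\tfrac13)^2 .$$
This equals 1.543 at $\alpha=1/4$ and tends to infinity as $\alpha\to0$.

## 6. Designs that make $C_p$ efficient

Theorems 4.2 and 5.2 leave open the possibility of a design adapted to $n$ and to one value of $\lambda$. By Corollary 2.2 and (4.3), the largest information available on $[0,1]$ is of order $(n/\lambda)^{1/4}$. We therefore measure the share of information retained by $S_0/(n/\lambda)^{1/4}$.

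**Theorem 6.1.** *There are positive absolute constants $\varepsilon_0,c,C$ such that the following hold for each fixed $\lambda>0$ and $0<\varepsilon<\varepsilon_0$.*

*(i) Every sequence of designs in $[0,1]$ with $R_n(\lambda)\le1+\varepsilon$ for all large $n$ satisfies*
$$\limsup_{n\to\infty}\frac{S_0(\lambda)}{(n/\lambda)^{1/4}}\le\varepsilon^{c/\varepsilon}.$$

*(ii) There is a sequence of designs in $[0,1]$ with $R_n(\lambda)\le1+\varepsilon$ for all large $n$, with $S_2(\lambda)\to\infty$, and with*
$$\liminf_{n\to\infty}\frac{S_0(\lambda)}{(n/\lambda)^{1/4}}\ge\varepsilon^{C/\varepsilon}.$$

*Proof.* See the appendix.

The designs in (ii) consist of many identical blocks of tight clusters. Within a block the gaps shrink geometrically, and the size of a cluster is inversely proportional to the cube of the following gap. This places nearly all the relevant eigenvalues close to $1/\lambda$. Letting $\varepsilon$ decrease slowly with $n$ gives the following.

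**Corollary 6.2.** *Fix $\lambda>0$ and a positive sequence $I_n$. There are designs in $[0,1]$ with $R_n(\lambda)\to1$, $S_2(\lambda)\to\infty$ and $S_0(\lambda)\ge I_n$ for all large $n$ if and only if $I_n=o(n^{1/4})$.*

Thus $C_p$ can be fully efficient at every order of information except the optimal one.

## 7. Discussion

The factor 10/3 depends on the design, but it is extremal in two senses. It is the smallest asymptotic worst case over the range $\Lambda_{K_n}$, and it is the smallest limit under quantile sampling from a continuous distribution on a bounded interval. Both facts come from (4.1), which ties a small loss of efficiency to fast growth of the information as $\lambda$ decreases. The eigenvalue bounds of Section 2 limit that growth.

Theorem 3.1 and Proposition 4.1 use only the form $1/(1+\lambda k_i)$ of the eigenvalues, so they hold for every smoother of ridge type. The eigenvalue bounds have been proved only for cubic splines. We have not treated an unknown error variance or generalized cross validation. Theorem 6.1 determines the order of the exponent, but not its constant.

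## Appendix: Detailed proofs

We write $a_i,b_i$ for $a_{\lambda i},b_{\lambda i}$. Sums over eigenvalues run over $i\ge3$.

**Proof of Theorem 2.3.** The ratio on the left is at least 1, so we may assume $m\ge8$. Put
$$k=k_{m+2},\qquad g=\lceil8n/m\rceil\le9n/m,\qquad s=(gk)^{-1/3}.$$
Split the design into at most $m/8+1\le m/4$ groups of at most $g$ consecutive points. Call a group long if its range exceeds $s$, and let $L$ be the number of long groups. Break each long group into single points. Lemma 2.1 then gives $m\le2(m/4+gL)$, so
$$L\ge\frac m{4g}\ge\frac{m^2}{36n}.$$
If $L<9j$, then $m^2/(nj)<324$, and the claim holds with $c=324^{-4}$.

Suppose $L\ge9j$, and let $r=\lfloor L/(3j+6)\rfloor\ge L/(18j)$. The leftmost points of the long groups are more than $s$ apart. Form from them $j+2$ disjoint batches of $3r$ consecutive points.

For each batch, let $u$ equal 1 between its $(r+1)$th and $(2r)$th points. On each side let $u$ fall to 0 over a distance $rs$, along a rescaled copy of $3t^2-2t^3$. These $j+2$ functions have disjoint supports, and each satisfies
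$$\|u''\|^2=24/(rs)^3,\qquad \sum_{i=1}^nu(x_i)^2\ge r.$$
By (1.1) and the min-max principle, $k_{j+2}\le24/(r^4s^3)=24gk/r^4$. Inserting the bounds on $g$, $r$ and $L$ proves the theorem. □

**Proof of Theorem 2.4.** Normalize $u(0)=u'(0)=0$, so that $u(x)=\int_0^1(x-t)_+u''(t)\,dt$. Since $Q_\nu(u)=|P\mathbf u|^2$, the numbers $1/k_i$ are the nonzero eigenvalues of $PHP$, where
$$H_{ij}=\int_0^1(x_i-t)_+(x_j-t)_+\,dt=\frac{x_i^2x_j}2-\frac{x_i^3}6+L_{ij},\qquad L_{ij}=\frac{(x_i-x_j)_+^3}6 .$$
The first two terms are linear in $x_j$, so $HP=LP$. Put $T=I-\omega HP$. Then $\det T=\prod_i(1-\omega/k_i)$. The matrix $L$ is strictly triangular, so
$$1=\det(I-\omega L)=\det T\cdot\det\{I-\omega T^{-1}L(I-P)\}. \tag{A.1}$$

Let $v=|\omega|/\operatorname{Im}\omega\ge1$ and $y=n|\omega|$. We have $|1-\omega t|\ge1/v$ for real $t$, and $H$ and $L$ have operator norms at most $n$. The identity
$$T^{-1}=I+\omega HP(I-\omega PHP)^{-1}P$$
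therefore shows that $T^{-1}$ has norm at most $1+yv$. Since $I-P$ has rank two, the last determinant in (A.1) has modulus at most $\{1+y(1+yv)\}^2\le v^2(1+y)^4$. Taking logarithms completes the proof. □

The next lemma is a bound for ordered processes, in the spirit of Kneip (1994).

**Lemma A.1.** *Let $\chi_i$ be finitely many independent $\chi^2_1$ variables. Let $w_i(t)$, $t\in[0,\infty]$, be finite, continuous and nondecreasing, with $w_i(0)=0$. Put $X=\sum w_i(\chi_i-1)$ and $V=\sum w_i^2$. Then for $\delta,y>0$,*
$$P\{\sup_t(|X(t)|-\delta V(t))>y\}\le C_\delta/y^2,$$
*where $C_\delta$ depends only on $\delta$.*

*Proof.* For $t<t'$ we have $\sum\{w_i(t')-w_i(t)\}^2\le V(t')-V(t)$. Hence
$$E\{X(t')-X(t)\}^4\le C\{V(t')-V(t)\}^2 .$$
The maximal inequality of Billingsley (1999, Theorem 10.2), applied on finite grids and extended by continuity, gives $P\{\sup_{V\le v}|X|>x\}\le Cv^2/x^4$. Add these bounds for $(v,x)=(y,y)$ and for $(v,x)=(2^{m+1}y,\delta2^my)$, $m\ge0$. □

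**Proof of Theorem 3.1.** The variables $\chi_i=b_iz_i^2$ are independent $\chi_1^2$. For a trial value $\theta\lambda$, put
$$r_i=b_{\theta\lambda,i}/b_i=\theta/(a_i+\theta b_i).$$
Index GML by $p=1$ and $C_p$ by $p=2$. After subtracting their values at $\theta=1$, the criteria are
$$L_1(\theta)=\sum\{(r_i-1)\chi_i-\log r_i\},\qquad L_2(\theta)=\sum b_i\{(r_i^2-1)\chi_i-2(r_i-1)\}.$$

*Step 1: consistency.* We bound each summand from below, omitting the index $i$.

For $\theta\le1$, take $w=1-r$ if $p=1$, and $w=b(1-r^2)$ if $p=2$. The summands have means $-w-\log(1-w)\ge w^2/2$ and $b(1-r)^2\ge w^2/4$ respectively. Each summand is therefore at least $-w(\chi-1)+w^2/4$.

For $\theta\ge1$ and $p=2$, take $w=\min\{b(r^2-1),4\}$. The summand is at least $w(\chi-1)+w-2b(r-1)$. If $w=4$, then $w-2b(r-1)\ge2$, because $br\le1$. Otherwise
$$w-2b(r-1)=\frac{w^2}{b(r+1)^2},\qquad b(r+1)^2\le4(w+b)\le20 .$$
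In both cases the summand is at least $w(\chi-1)+w^2/20$.

For $\theta\ge1$ and $p=1$, take $w=\min(r,5)-1$ and $Z=\log^+\{1/(5\chi)\}$. For $r>5$ we have $\log(r/5)-(r-5)\chi\le Z$. Also $w-\log(1+w)\ge w^2/10$ on $[0,4]$, and $4-\log5-1>16/20$. The summand is thus at least
$$w(\chi-1)+w^2/20-(Z-1)1\{r>5\}.$$
The set $\{i:r_i>5\}$ is an initial segment of the indices. From $P(\chi\le x)\le(2x/\pi)^{1/2}$ we get $EZ\le2\{2/(5\pi)\}^{1/2}<1$. Hence $\sum(Z_i-1)1\{r_i>5\}$ is at most the supremum of a random walk with negative drift, which is $O_P(1)$.

On each side of $\theta=1$, the weights $w_i$ are nondecreasing in $|\log\theta|$. Lemma A.1 gives, uniformly in $\theta$,
$$L_p(\theta)\ge\frac1{40}\sum w_i^2-O_P(1).$$
Now $|r_i-1|=|\theta-1|a_i/(a_i+\theta b_i)$. Evaluating at $\theta=e^{\pm\delta}$ and using monotonicity, we find that $\sum w_i^2\ge c_\delta S_{2p-2}$ whenever $|\log\theta|\ge\delta$, for some $c_\delta>0$. The minimizer $\hat\theta$ satisfies $L_p(\hat\theta)\le0$. Therefore $\hat\theta\to1$ in probability if $S_{2p-2}\to\infty$.

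*Step 2: expansion.* Put $\tau=\log\theta$. Since $r_i-1=(\theta-1)a_{\theta\lambda,i}$,
$$\frac1p\frac{dL_p}{d\tau}=(\theta-1)S_{p-1}(\theta\lambda)+Y(\tau),\qquad Y(\tau)=\sum a_{\theta\lambda,i}b_{\theta\lambda,i}^{p-1}r_i(\chi_i-1).$$
For $|\tau|\le1$, the $i$th coefficient in $Y$ has derivative at most $Ca_ib_i^{p-1}$ in absolute value. So $E\int_{-1}^1Y'(\tau)^2d\tau\le CS_{2p-2}$. By the Cauchy–Schwarz inequality,
$$|Y(\tau)-Y(0)|\le|\tau|^{1/2}O_P(S_{2p-2}^{1/2})$$
uniformly on $[-1,1]$. Also $|\log\{S_j(\theta\lambda)/S_j(\lambda)\}|\le2|\tau|$ for $j=0,1,2$.

For any $\delta_n\to0$, the derivative of $L_p$ vanishes at $\hat\theta$ on the event $|\log\hat\theta|\le\delta_n$. On that event,
$$(\hat\theta-1)S_{p-1}\{1+o(1)\}=-Y(0)+o_P(S_{2p-2}^{1/2}). \tag{A.2}$$
The sum $Y(0)$ has coefficients bounded by 1 and variance $2S_{2p-2}$. Step 1 and Lyapunov's theorem now give (i) and (ii).

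For (iii), fix $t$. On the event $S_0^{1/2}|\hat\theta-1|\le t$, (A.2) applies and gives
$$|Y(0)|/S_2^{1/2}\le2tR_n^{-1/2}+o_P(1).$$
A nonzero quadratic polynomial $Y$ in Gaussian variables satisfies $P\{|Y|\le\delta(EY^2)^{1/2}\}\le C\delta^{1/2}$ (Carbery and Wright, 2001). Hence the probability of the event tends to 0. □

**Proof of Proposition 5.1.** Normalize $u(0)=u'(0)=0$, and regard all forms as forms in $u''\in L^2[0,1]$. Let $\nu=\sum\delta_{x_i}$ and $e(x)=\nu[0,x]-nG(x)$. Then $|e|\le1/2$ and $e(1)=0$, so
$$\int v\,d(\nu-n\mu)=-\int_0^1v'e\,dx\qquad\text{for } v\in C^1[0,1]. \tag{A.3}$$
In particular, $\int u^2d(\nu-n\mu)=-2\int uu'e\,dx$. The maps $u''\mapsto u$ and $u''\mapsto u'$ are Hilbert–Schmidt, so this form has trace norm at most $C$.

Next,
$$Q_\nu(u)=\int u^2d\nu-m_\nu'\Gamma_\nu^{-1}m_\nu,$$
where $m_\nu=\int(1,x)'u\,d\nu$ and $\Gamma_\nu$ is the Gram matrix of $1,x$ in $L^2(\nu)$. By (A.3), $m_\nu=nm_\mu+O(\|u''\|)$ and $\Gamma_\nu=n\Gamma_\mu+O(1)$. The matrix $\Gamma_\mu$ is invertible. So the subtracted terms in $Q_\nu$ and $nQ_\mu$ differ by a form of rank at most 4, with norm bounded in $n$.

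Thus $Q_\nu-nQ_\mu$ has bounded trace norm. For nonnegative trace class operators, the $\ell^1$ distance between the ordered eigenvalue sequences is at most the trace norm of the difference (Simon, 2005, Chapter 1). This gives the result. □

**Proof of Theorem 5.2.** For real $j\ge0$, let
$$\phi_j(t)=\frac{t^2}{(1+t)^{2+j}},\qquad T_j(s)=\sum_i\phi_j\big(e^s/k_i(\mu)\big).$$
Each $\phi_j$ is Lipschitz, and $S_j=\sum\phi_j(1/(\lambda k_i))$. By Proposition 5.1,
$$S_j(\lambda)=T_j(\log(n/\lambda))+O(1). \tag{A.4}$$
The support of $\mu$ is infinite, so $T_0(s)\to\infty$. Termwise differentiation gives $T_0'=2T_1$, $T_1'=3T_2-T_1$, and $|T_j'|\le2T_j$ for $j\le2$. With $\psi=T_0'/T_0$, we obtain
$$\bar R(s):=\frac{T_0T_2}{T_1^2}=\frac23\Big(1+\frac1\psi+\frac{\psi'}{\psi^2}\Big). \tag{A.5}$$

By (A.4), along any sequence $s\to\infty$ on which $T_2(s)\to\infty$, we have $R_n(\lambda)/\bar R(s)\to1$ for $n=\lfloor\lambda e^s\rfloor$. Since $T_2\ge\psi^2T_0/4$, this applies whenever $\psi$ stays away from 0 along the sequence.

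Let $d'>d$. For small $\delta$, the support is covered by at most $\delta^{-d'}$ grid intervals of length $\delta$. These can be cut into at most $2\delta^{-d'}$ intervals of mass at most $\delta^{d'}$. Lemma 2.1 gives $N_\mu(k)=O(k^{d'/(d'+3)})$. Because
$$T_0(s)=\int_0^\infty\frac{2N_\mu(e^sy)}{(1+y)^3}\,dy,$$
it follows that $\psi_-:=\liminf\psi\le d/(d+3)$. Put $\psi_+=\limsup\psi$.

Suppose for the moment that $N_\mu$ is regularly varying with index $\alpha>0$. Necessarily $\alpha\le1/4$. The ratio $N_\mu(e^sy)/N_\mu(e^s)$ tends to $y^\alpha$. For large $s$ it is at most $2\max(1,y)$, by monotonicity and Potter's bound. Integration by parts and dominated convergence give
$$\frac{T_j(s)}{N_\mu(e^s)}\to\int_0^\infty\frac{\alpha y^{j+\alpha-1}}{(1+y)^{2+j}}\,dy=\alpha B(2-\alpha,j+\alpha). \tag{A.6}$$
Hence $S_2\to\infty$ and $R_n\to\frac23(1+1/\alpha)$. This proves the sufficiency in (ii). The rest follows by considering three cases.

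*Case I: $\psi_-<\psi_+$.* Fix $\beta\in(\psi_-,\psi_+)$. There are arbitrarily large $s$ with $\psi=\beta$ and $\psi'\ge0$, and arbitrarily large $s$ with $\psi=\beta$ and $\psi'\le0$. By (A.5),
$$\liminf R_n\le\tfrac23(1+1/\beta)\le\limsup R_n .$$
This holds for an interval of values of $\beta$, so $R_n$ has no limit. Letting $\beta\downarrow\psi_-$ gives (i).

*Case II: $\psi\to\alpha>0$.* Then $T_0(\log t)=t^2\int(t+k)^{-2}dN_\mu(k)$ is regularly varying with index $\alpha\le d/(d+3)$. Karamata's theorem for Stieltjes transforms (Bingham, Goldie and Teugels, 1987, Theorem 1.7.4) states that, for $0<\alpha<2$, this integral is regularly varying with index $\alpha-2$ exactly when $N_\mu$ is regularly varying with index $\alpha$. So (A.6) applies, and $R_n\to\frac23(1+1/\alpha)\ge\frac43+\frac2d$.

*Case III: $\psi\to0$.* We show that $\limsup R_n=\infty$.

If $T_1$ is unbounded, choose record times $s\to\infty$ with $T_1(s)\to\infty$ and $T_1'(s)\ge0$. At these times $T_2\ge T_1/3\to\infty$ and $\bar R\ge2/(3\psi)\to\infty$.

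If $T_1$ is bounded, so is $S_1$. For large $i$ take $n=\lceil(C_\mu+1)k_i(\mu)\rceil$. Proposition 5.1 gives $1\le1/k_i\le2C_\mu+2$. So $S_2$ stays away from 0 along these $n$, while $S_0\to\infty$. Hence $R_n\to\infty$ along them. □

**Proof of Theorem 6.1.** Put $\bar b=S_1/S_0$ and $\bar a=1-\bar b$. We use the identity
$$\sum a_i^2(b_i-\bar b)^2=(R_n-1)\,\bar b^2S_0 . \tag{A.7}$$
Throughout, $\varepsilon$ is smaller than a suitable absolute constant.

*Part (i).* We may restrict attention to a subsequence on which $S_0/n^{1/4}$ stays away from 0, so that $\log n=o(S_0)$. We claim that some set $J$ of at most $144\varepsilon S_0$ indices satisfies
$$\sum_{i\in J}\log^+\frac{2\varepsilon^{-1/4}}{\lambda k_i}\ \ge\ \frac{S_0}{20}\log\frac1\varepsilon-O(\log n). \tag{A.8}$$
In each of the two cases below we choose $\omega$ and put $h_i=\log|1-\omega/k_i|$. For fixed $\varepsilon$ and $\lambda$, Theorem 2.4 then gives $\sum h_i\ge-O(\log n)$.

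*Case I: $\bar a\ge\varepsilon^{1/4}$.* Let
$$k^*=\frac{\bar b}{\lambda\bar a}\le\frac{\varepsilon^{-1/4}}\lambda,\qquad y_i=\frac{k_i}{k^*},\qquad q_i=\frac1{\bar a+\bar by_i}\ge\frac1{\max(1,y_i)} .$$
Then $a_i=\bar aq_i$ and $b_i-\bar b=a_i\bar b(y_i-1)$. With $M=\sum q_i^2=S_0/\bar a^2\ge S_0$, (A.7) gives
$$\sum a_i^4(y_i-1)^2\le\varepsilon S_0,\qquad \sum q_i^4(y_i-1)^2\le\varepsilon^{1/2}M. \tag{A.9}$$

Put $\eta=\varepsilon^{1/8}$. If $|y_i-1|>\eta$, then $q_i|y_i-1|\ge\eta/2$. These indices therefore contribute at most $4\varepsilon^{1/4}M$ to $M$. The others have $q_i\le1/(1-\eta)$, so there are at least $M/2$ of them.

Take $\omega=k^*(1+\eta\sqrt{-1})$, so that
$$h_i=\tfrac12\log\big[\{(y_i-1)^2+\eta^2\}/y_i^2\big].$$
Then $h_i\le\log(2\eta)$ if $|y_i-1|\le\eta$, $h_i\le0$ if $y_i\ge2/3$, and $h_i\le\log(2/y_i)$ if $y_i<2/3$.

By (A.9), at most $9\varepsilon^{1/2}M$ indices have $y_i<2/3$. Let $J$ consist of those among them with $y_i<\bar a$. On $J$ we have $a_i\ge1/2$, so (A.9) gives $|J|\le144\varepsilon S_0$. Adding the bounds on $h_i$,
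$$\sum_{i\in J}\log\frac2{y_i}\ge\frac M2\log\frac1{2\eta}-9\varepsilon^{1/2}M\log(2\varepsilon^{-1/4})-O(\log n).$$
This implies (A.8).

*Case II: $\bar a<\varepsilon^{1/4}$.* Now put $\eta=4\varepsilon^{1/4}$, $y_i=a_i/(\eta b_i)=1/(\eta\lambda k_i)$ and $\omega=(1+\sqrt{-1})/(2\eta\lambda)$. Then
$$h_i=\tfrac12\log(1-y_i+y_i^2/2).$$
This is at most $-y_i^2/4$ if $y_i\le1$, and at most $\log y_i$ if $y_i>1$.

Since $\sum a_i^3=\bar aS_0$, the indices with $a_i\le\eta/2$ carry at least half of $S_0$. They satisfy $a_i/\eta\le y_i\le1$, so their $h_i$ sum to at most $-S_0/(8\eta^2)$.

An index with $y_i>1$ has $a_i>\eta/2>2\bar a$, and hence $|b_i-\bar b|\ge a_i/2$. By (A.7), $\sum_{y_i>1}a_i^4\le4\varepsilon S_0$. There are thus at most $S_0/4$ such indices, and their subset $J=\{i:a_i>1/2\}$ has at most $64\varepsilon S_0$ elements. Outside $J$ we have $y_i\le1/\eta$. Therefore
$$\sum_{i\in J}\log y_i\ge\frac{S_0}{128\varepsilon^{1/2}}-\frac{S_0}4\log\frac1\eta-O(\log n),$$
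which again implies (A.8).

To finish, put $M_0=144\varepsilon S_0$ and $X=C\varepsilon^{-1/16}(n/\lambda)^{1/4}$. By Corollary 2.2, the left side of (A.8) is at most
$$4\int_0^{M_0}\log^+(X/t)\,dt\le4M_0\{1+\log^+(X/M_0)\}.$$
Hence $\log(X/M_0)\ge c\varepsilon^{-1}\log\varepsilon^{-1}$ for large $n$. That is,
$$S_0/(n/\lambda)^{1/4}\le C\varepsilon^{-17/16}\varepsilon^{c/\varepsilon}.$$
Decreasing $c$ gives (i).

*Part (ii).* We first allow repeated points. Let $\nu=\sum m_j\delta_{t_j}$. Let $\mathcal V$ be the space of continuous piecewise linear functions $\gamma$ with knots $t_j$ that vanish outside the range of the knots. Write $\Delta_j\gamma$ for the jump of $\gamma'$ at $t_j$.

The vectors $(\Delta_j\gamma)$ are exactly those orthogonal to the linear functions, and $\sum u(t_j)\Delta_j\gamma=\int\gamma u''$. By least squares duality,
$$Q_\nu(u)=\sup_{0\ne\gamma\in\mathcal V}\frac{(\int\gamma u'')^2}{W(\gamma)},\qquad W(\gamma)=\sum_j\frac{(\Delta_j\gamma)^2}{m_j}.$$
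So the $k_i(\nu)$ are the eigenvalues of $W$ relative to $\|\gamma\|^2$ on $\mathcal V$. This is the representation that underlies the algorithm of Reinsch (1967).

Fix a large integer $\ell$. For a positive integer $m$, put $h=(3\lambda/m)^{1/3}$ and $h_j=h\ell^{-j}$. A *block* consists of points $t_0<\dots<t_{\ell+1}$ with gaps $t_{j+1}-t_j=h_j$ and multiplicities
$$m_j=m\ell^{3j}=3\lambda/h_j^3 .$$
Its length is less than $2h$. Place $M=\lfloor1/(3h)\rfloor$ disjoint blocks in $[0,1)$. They use at most $2\lambda\ell^{3\ell+3}/h^4$ observations. Take the largest $m$ for which this bound is below $n$, and put the remaining observations at 1. Then
$$M\sim\tfrac13\{n/(2\lambda)\}^{1/4}\ell^{-3(\ell+1)/4}. \tag{A.10}$$

The functions in $\mathcal V$ that vanish at both ends of every block form a subspace of dimension $M\ell$ and codimension $2M-1$. For such a function, on one block, put $\xi_j=\gamma(t_j)(h_{j-1}/3)^{1/2}$ for $1\le j\le\ell$, and $\xi_j=0$ otherwise. The contributions of the block to $\|\gamma\|^2$ and to $\lambda W(\gamma)$ are respectively
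$$\sum_{j=0}^{\ell}\big(\xi_{j+1}^2+\ell^{-1/2}\xi_j\xi_{j+1}+\ell^{-1}\xi_j^2\big)
\quad\text{and}\quad
\sum_{j=0}^{\ell+1}\big\{\xi_{j+1}-(\ell^{-1/2}+\ell^{-3/2})\xi_j+\ell^{-2}\xi_{j-1}\big\}^2 .$$
Both equal $\{1+O(\ell^{-1/2})\}\sum\xi_j^2$, with absolute constants.

By interlacing, all but at most $4M$ of the $M(\ell+2)-1$ eigenvalues satisfy $\lambda k_i=1+O(\ell^{-1/2})$, and hence $b_i=\frac12+O(\ell^{-1/2})$. It follows that $S_0,S_1,S_2$ lie between $cM\ell$ and $CM\ell$. Since $\bar b$ is the mean of the $b_i$ with weights $a_i^2$,
$$\sum a_i^2(b_i-\bar b)^2\le\sum a_i^2(b_i-\tfrac12)^2\le CM .$$
By (A.7), $R_n-1\le C/\ell$. Choose $\ell=\lceil2C/\varepsilon\rceil$, so that $R_n\le1+\varepsilon/2$. Then (A.10) gives $S_2\to\infty$ and the required lower bound on $S_0$.

Finally, $S_j$ is a continuous function of the matrix $PHP$ in the proof of Theorem 2.4. That matrix depends continuously on $(x_1,\dots,x_n)$ as long as the points do not all coincide. For each $n$ we can therefore separate the repeated points within $[0,1]$, changing $S_0,S_1,S_2$ as little as we wish. □
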